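# Unavoidable Degeneracy in Conic Relaxations of Combinatorial Quadratic Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equivalent formulations of a conic relaxation can differ in size, in the existence of interior feasible solutions, and in nondegeneracy. We ask how far degeneracy can be removed by reformulating or strengthening a relaxation of a quadratic optimization problem with exactly-one constraints. All semidefinite formulations are allowed, with arbitrary auxiliary variables and with constraints independent of the objective. Among those at least as strong as the doubly nonnegative (DNN) relaxation, the least matrix order that permits primal nondegeneracy at a given 0-1 solution is exactly the number of 0-1 solutions. For the two standard semidefinite relaxations, we determine this order up to a factor linear in the number of exactly-one constraints. We then quantify the degeneracy of smaller formulations whose duals are solvable, for example those with an interior feasible solution. For the quadratic assignment problem of size $r$, every such formulation of order $N=2^{o(r)}$ that is at least as strong as the DNN relaxation has dual optimal sets of dimension $\Omega(r^4/\log N)$ on a nonempty open set of objectives. The usual formulation, after facial reduction, gives $O(r^4)$. The main tool is a bound on the number of polyhedral faces that a semidefinite lift with few equations can contain.

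**Key words.** Combinatorial optimization problems, doubly nonnegative relaxations, semidefinite relaxations, nondegeneracy, extended formulations, quadratic assignment problem.

**AMS Classification.** 90C20, 90C22, 90C25, 90C27.

## 1 Introduction

Let $J_1,\dots,J_m$ be nonempty sets whose union is $\{1,\dots,n\}$. We consider the minimization of a quadratic function of $x\in\{0,1\}^n$ under the condition

**(G)** $\ \sum_{j\in J_p}x_j=1\quad(1\le p\le m)$.

The set of solutions is denoted by $V$, and we assume $|V|\ge2$. The binary integer quadratic problem (BIQP) and the quadratic assignment problem (QAP) are special cases.

Ito, Kim, Kojima, Takeda and Toh [8] compared the conic relaxations obtained from several quadratic descriptions of (G). Their semidefinite (SDP) and doubly nonnegative (DNN) relaxations have just three feasible regions,
$$R_{\rm Z}\supset R_{\rm C}\supset R_{\rm DNN}.$$
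These are the SDP relaxation with the 0-1 condition, the SDP relaxation with the complementarity condition, and the DNN relaxation. They observed that formulations of one region can behave very differently in a solver, and they related this to size, interior feasibility and nondegeneracy. They also showed that Burer's elimination of variables preserves nondegeneracy.

The first two criteria are compatible, since facial reduction creates an interior feasible solution without increasing the size. The purpose of this paper is to show that the third is not compatible with small size. We allow every semidefinite formulation whose projection contains the lifted points of $V$ and lies in one of the three regions. Thus auxiliary variables, cutting planes and higher-order liftings are all covered. The size $N$ is the total order of the matrix blocks, a nonnegative variable counting as a block of order one.

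Our first result gives the least size of a formulation that is primal nondegenerate at one prescribed $v\in V$.

- For formulations at least as strong as the DNN relaxation, it is exactly $|V|$ (Theorem 5.1). Listing all solutions is therefore optimal.
- For each of the two SDP relaxations, it lies between $M(v)+1$ and $(m+1)M(v)$, where $M(v)$ counts the solutions whose difference from $v$ is inclusion-wise maximal (Theorem 5.2).

Our second result measures how degenerate a smaller formulation must be. Consider the open set of objectives for which $v$ remains optimal for the relaxation under small perturbations. If the dual problems are solvable without a gap on this set, their optimal sets have a common dimension $d$. This number is also a lower bound on the rank deficiency in the nondegeneracy condition. For the QAP of size $r$ and $\log N=o(r)$, Theorem 6.2 gives the following bounds. Logarithms are to base 2.

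| At least as strong as | Lower bound on $d$, all such formulations | Upper bound on $d$, one formulation of polynomial size |
|---|---|---|
| $R_{\rm Z}$ | $(1-o(1))\,r\log r/\log N$ | $2r-1$ |
| $R_{\rm C}$ | $(1/4-o(1))\,r^2/\log N$ | $r^3$ |
| $R_{\rm DNN}$ | $(1/128-o(1))\,r^4/\log N$ | $r^4$ |

At polynomial size, the usual DNN formulation after facial reduction is thus within a logarithmic factor of the least degenerate one. The same holds for the BIQP. The table also separates the three relaxations: each increase in strength forces a polynomial increase in degeneracy.

The closest earlier work is that of Kaibel and Walter [9] on linear programs that project exactly onto a given polytope and are nondegenerate at all vertices. They proved exponential lower bounds for several polytopes. Their bound by the maximum degree of the graph of the polytope is a linear precursor of the case $d=0$ of Theorem 5.1. Here the formulations are semidefinite, they need not be exact, a single solution is considered, and every amount of degeneracy is treated.

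Kang [10] showed that the canonical Boolean moment relaxations of order at least two are degenerate at rank-one optima. Hu [7] bounded the singularity degree of a class of SDP-RLT relaxations. Both results concern specified formulations. Lower bounds on semidefinite extension complexity, such as [11], cannot apply to our question, since $R_{\rm DNN}$ has a formulation of polynomial size.

This paper is organized as follows. Section 2 fixes the definitions. Section 3 converts a formulation with dual optimal sets of dimension $d$ into a lift of a cone with $d$ equations. Section 4 proves the bound on the number of faces. Section 5 treats nondegenerate formulations for general (G), and Section 6 applies the results to the BIQP and the QAP.

## 2 Preliminaries

### 2.1 Notation and symbols

We write $\mathbb S^k$ for the real symmetric $k\times k$ matrices, $\mathbb S^k_+$ for the positive semidefinite ones, and $A\bullet B$ for the trace inner product. The dual of a cone $C$ is $C^*$, and the adjoint of a linear map $\Lambda$ is $\Lambda^*$. The vector $e_J$ is the indicator vector of $J$. For $x\in V$, let $j_p(x)$ be the unique $j\in J_p$ with $x_j=1$. Put
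$$Z=\begin{pmatrix}1&x^T\\x&Y\end{pmatrix},\qquad Z(x)=\begin{pmatrix}1&x^T\\x&xx^T\end{pmatrix}.$$

Fix $v\in V$. Let $D$ be the diagonal matrix with entries $1-2v_j$, and define
$$w(x)=D(x-v),\qquad a_p=De_{J_p},\qquad \rho(Z)=D(Y-xv^T-vx^T+vv^T)D.$$
For a 0-1 vector $x$, the vector $w(x)$ indicates where $x$ and $v$ differ, and $\rho(Z(x))=w(x)w(x)^T$. Moreover, $x\in V$ if and only if $a_p^Tw(x)=0$ for every $p$.

### 2.2 Three relaxations and their formulations

The regions studied in [8] are
$$\begin{aligned}
R_{\rm Z}&=\{Z\succeq O:\ \operatorname{diag}Y=x,\ \ e_{J_p}^Tx=1,\ Ye_{J_p}=x\ \ (1\le p\le m)\},\\
R_{\rm C}&=\{Z\in R_{\rm Z}:\ Y_{ij}=0\ \ (i,j\in J_p,\ i\ne j,\ 1\le p\le m)\},\\
R_{\rm DNN}&=\{Z\in R_{\rm C}:\ Z\ge O\}.
\end{aligned}$$
They are bounded, since $x_j^2\le Y_{jj}=x_j$.

Let $\mathbb E\subset\mathbb S^N$ be the space of matrices with a given block-diagonal structure, and let $\mathbb K=\mathbb E\cap\mathbb S^N_+$. A *formulation of order $N$* consists of $\mathbb K$, an affine subspace $\mathcal L\subset\mathbb E$, and an affine map $\pi:\mathbb E\to\mathbb S^{1+n}$ such that
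$$\{Z(x):x\in V\}\ \subset\ R:=\pi(\mathbb K\cap\mathcal L)\ \subset\ R_{\rm Z}.$$
It has *level* Z, C or DNN if $R$ is contained in the corresponding region. Linear matrix inequalities with free variables are included, by taking $\mathcal L$ to be the range of the matrix function.

On $R_{\rm Z}$ we have $\operatorname{diag}\rho(Z)=D(x-v)$, so $Z$ is an affine function of $\rho(Z)$. Up to a constant, every objective therefore leads to a problem
$$\min\{Q\bullet\rho(\pi(X)):X\in\mathbb K\cap\mathcal L\},\qquad Q\in\mathbb S^n.\tag{1}$$

### 2.3 Nondegeneracy and dual optimal sets

Let $L$ be the direction space of $\mathcal L$, with orthogonal complement $L^\perp$ in $\mathbb E$. For a feasible $X$, define
$$\delta(X)=\dim\{S\in L^\perp:SX=O\}.$$
Following [1], $X$ is *primal nondegenerate* if $\delta(X)=0$. Equivalently, $L$ and the tangent space at $X$ to the matrices with the same block ranks span $\mathbb E$. The definition in [8, Section 4.3] uses the smaller span of the minimal face, so our lower bounds apply to it as well. A formulation is *nondegenerate at $v$* if some feasible $X$ with $\pi(X)=Z(v)$ is nondegenerate.

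Let $\Omega$ be the interior of $\{Q:Q\bullet\rho(Z)\ge0\ (Z\in R)\}$. It contains the positive definite matrices, because $\rho(Z)\succeq O$ on $R$. For $Q\in\Omega$, the optimal value of (1) is $0$ and is attained at $Z(v)$. The dual slack matrices with dual value $0$ form the set
$$\mathcal S(Q)=\{S\in\mathbb K:\ S\bullet X=Q\bullet\rho(\pi(X))\ \text{ for all }X\in\mathcal L\}.$$
We call the formulation *regular at $v$* if $\mathcal S(Q)\neq\emptyset$ for every $Q\in\Omega$. By conic duality, a positive definite feasible solution implies regularity.

Nondegeneracy at $v$ also implies regularity. Indeed, let $\delta(X)=0$ and let $\Pi$ be the orthogonal projector onto $\ker X$. Then $H\mapsto\Pi H\Pi$ maps $L$ onto $\Pi\mathbb E\Pi$. Choose $H\in L$ with $\Pi H\Pi=\Pi$. The matrix $X+tH$ is positive definite for small $t>0$.

## 3 The local cone of a formulation

We say that a cone $C$ in a Euclidean space *has an $(N,d)$-lift* if
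$$C=\{\Lambda^*(X):X\in\mathbb S^N_+,\ B_i\bullet X=0\ (1\le i\le d)\}\tag{2}$$
for some linear map $\Lambda$ into $\mathbb S^N$ and some $B_i\in\mathbb S^N$. We do not require $C$ to be closed. Padding with zeros shows that $N$ and $d$ may always be increased.

**Lemma 3.1.** *Let $W$ lie in the closed conic hull of $\rho(R)$.*

(i) *We have $W\succeq O$ and $a_p^T\operatorname{diag}W=0$ for every $p$.*

(ii) *At level C, $W_{ij}=0$ for distinct $i,j\in J_p$ with $v_i=v_j=0$.*

(iii) *At level DNN, $0\le W_{ij}\le W_{ii}$ for all $i,j$.*

*Proof.* The conditions define closed convex cones, so we may assume $W=\rho(Z)$ with $Z\in R$. Assertion (i) follows from $Z\succeq O$ and $\operatorname{diag}W=D(x-v)$. In (ii), $W_{ij}=Y_{ij}=0$.

For (iii), note that $W_{ij}$ and $W_{ii}-W_{ij}$ are the linearizations of $w_iw_j$ and $w_i(1-w_j)$. Each factor has the form $x_k$ or $1-x_k$. Since $Z$ annihilates $(1,-e_{J_p})$, a factor $1-x_k$ with $k\in J_p$ may be replaced by $\sum_{l\in J_p\setminus\{k\}}x_l$. Both linearizations are then sums of entries of $Y$. □

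**Theorem 3.1.** *Suppose that a formulation of order $N$ is regular at $v$. Then the sets $\mathcal S(Q)$ $(Q\in\Omega)$ have a common dimension $d$, and the following hold.*

(i) *$\delta(X_0)\ge d$ for every feasible $X_0$ with $\pi(X_0)=Z(v)$.*

(ii) *Some cone $C$ with an $(N-1,d)$-lift contains $\rho(R)$ and lies in its closed conic hull.*

*Proof.* The set $\Gamma=\{(Q,S):Q\in\Omega,\ S\in\mathcal S(Q)\}$ is convex and invariant under positive scaling. It projects onto the open set $\Omega$. Hence
$$\operatorname{span}\Gamma=\Big\{\Big(Q,\ \Lambda(Q)+\sum_{i=1}^dy_iB_i\Big):Q\in\mathbb S^n,\ y\in\mathbb R^d\Big\}$$
for a linear map $\Lambda$ and linearly independent matrices $B_i$. The relative interior of $\Gamma$ also projects onto $\Omega$. Every fiber $\mathcal S(Q)$ therefore has dimension $d$.

The identity defining $\mathcal S(Q)$ extends to $\operatorname{span}\Gamma$ by linearity. It gives
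$$B_i\bullet X=0,\qquad\Lambda^*(X)=\rho(\pi(X))\qquad(X\in\mathcal L).\tag{3}$$
For $(Q,S)\in\Gamma$ we have $S\bullet X_0=0$, and hence $SX_0=O$. This too extends to $\operatorname{span}\Gamma$. Thus $B_i\in L^\perp$ and $B_iX_0=O$, which proves (i).

Define $C$ by (2). It contains $\rho(R)$ by (3). If $X\succeq O$ satisfies the equations in (2) and $(Q,S)\in\Gamma$, then $Q\bullet\Lambda^*(X)=S\bullet X\ge0$. So $C\subset\Omega^*$, and $\Omega^*$ is the closed conic hull of $\rho(R)$.

Finally, $X_0\ne O$. Otherwise $\mathbb K\cap\mathcal L$ would be a cone, and by (3) the bounded set $\rho(R)\neq\{O\}$ would be a cone. All the matrices $\Lambda(Q)$ and $B_i$ vanish on the range of $X_0$. Restricting them to its orthogonal complement reduces the order to at most $N-1$. □

We call $d$ the *degeneracy at $v$* and $C$ the *local cone*. A formulation that is nondegenerate at $v$ has $d=0$.

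**Remark 3.1.** Without regularity, $\delta$ can be made equal to one at no real cost. Replace the equations $\mathcal A(X)=b$ of a formulation by a new positive semidefinite block with first column $(0,\mathcal A(X)-b)$ and an otherwise unconstrained lower right submatrix. The region $R$ is unchanged, and $\delta=1$ wherever that submatrix is positive definite. Some assumption such as regularity is thus needed for quantitative bounds.

## 4 Counting the faces of a lift

**Lemma 4.1.** *If $C$ has an $(N,d)$-lift, then so does every linear image of $C$, and so does $\{W\in C:Q\bullet W=0\}$ for every $Q\in C^*$.*

*Proof.* The first assertion is clear. For the second, consider the matrices $X$ that are feasible in (2) and satisfy $Q\bullet\Lambda^*(X)=0$. Choose one, $X^\circ$, of maximal rank. Its range contains the ranges of all the others.

Conversely, let $X$ be feasible in (2), with range contained in that of $X^\circ$. Then $X^\circ-\varepsilon X$ is feasible for small $\varepsilon>0$, so $Q\bullet\Lambda^*(X)=0$. It suffices to restrict (2) to the range of $X^\circ$. □

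Algebraic degree has been used to bound the size of semidefinite lifts in [3, 5, 6]; see also [12]. We follow that idea, but we need an exponent that depends only on the number of equations and the dimension of the faces. We also need to allow $C$ to be nonpolyhedral.

**Theorem 4.1.** *Let $C$ have an $(N,d)$-lift and be contained in a pointed polyhedral cone $P\subset\mathbb R^p$. For every $k\ge1$, at most $N^{k+d}$ faces of $P$ of dimension $k$ are contained in $C$.*

*Proof.* Let $\mathcal F$ be the set of these faces. We may assume that it is nonempty. Put
$$T(c,y)=\Lambda(c)+\sum_{i=1}^dy_iB_i\qquad(c\in\mathbb R^p,\ y\in\mathbb R^d).$$

*Step 1: normalization.* Among all lifts of cones lying between $\bigcup\mathcal F$ and $P$, with parameters at most $N$ and $d$, choose one with the least sum of parameters. It suffices to treat this lift. Its matrices $B_i$ are linearly independent.

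Some $X^\circ\succ O$ satisfies $B_i\bullet X^\circ=0$ for all $i$. Otherwise the feasible matrices would have a common null vector, and $N$ could be reduced. By conic duality,
$$C^*=\{c:T(c,y)\succeq O\text{ for some }y\}.$$

The set $\mathcal U=\{(c,y):T(c,y)\succ O\}$ is nonempty. Suppose not, and let $\Gamma=\{(c,y):T(c,y)\succeq O\}$. The matrices $T(c,y)$ with $(c,y)\in\operatorname{span}\Gamma$ then have a common null vector. The projection of $\Gamma$ contains $P^*$, which has interior points. Hence
$$\operatorname{span}\Gamma=\{(c,y_0(c)+y):c\in\mathbb R^p,\ y\in\mathcal Y\}$$
for a linear map $y_0$ and a subspace $\mathcal Y$. The pencil $T(c,y_0(c)+y)$, $y\in\mathcal Y$, defines an $(N-1,d)$-lift of a cone $\widehat C\supset C$. Every $c\in P^*$ gives a positive semidefinite member of this pencil, so $\widehat C\subset P$. This contradicts minimality.

*Step 2: coordinates.* Choose orthonormal coordinates $c=(a,s)\in\mathbb R^{p-k}\times\mathbb R^k$ such that $\{a=0\}$ is complementary to $F^\perp$ for every $F\in\mathcal F$. Then
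$$F^\perp=\{(a,\sigma_Fa)\},\qquad\operatorname{span}F=\{(-\sigma_F^Th,h)\},$$
with pairwise distinct linear maps $\sigma_F$. Choose a linear function $u(s)$ such that the linear functions $u(\sigma_Fa)$ of $a$ are pairwise distinct.

Since $P$ is polyhedral, $P^*\cap F^\perp$ spans $F^\perp$. Its $a$-components therefore fill a set with nonempty interior. The same is true of the $s$-components of the points of $F$.

*Step 3: an algebraic relation.* Let
$$f=\det T,\qquad h=\nabla_sf/f\in\mathbb R^k,\qquad g=\nabla_yf/f\in\mathbb R^d,\qquad\ell=k+d.$$
For a positive integer $t$, consider the expressions
$$f^tu^ih^\alpha g^\beta\qquad(0\le i\le N^\ell,\ \ |\alpha|+|\beta|\le t).$$
They are polynomials of degree at most $Nt+N^\ell$ in the $\ell$ variables $(s,y)$, over the field $\mathbb R(a)$. Their number is $(N^\ell+1)\binom{t+\ell}{\ell}$. The space of such polynomials has dimension $\binom{Nt+N^\ell+\ell}{\ell}$. As $t\to\infty$, the ratio of these numbers tends to $1+N^{-\ell}$.

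For large $t$ the expressions are therefore linearly dependent. Clearing denominators gives an identity
$$\sum_\beta\Psi_\beta(a,u,h)\,g^\beta=0\quad\text{on }\mathcal U,\tag{4}$$
where the polynomials $\Psi_\beta$ are not all zero and have degree at most $N^\ell$ in $u$.

Let $b$ be the least value of $|\beta|$ with $\Psi_\beta\ne0$, and let $\Psi$ be one such polynomial. We claim that
$$\Psi(a,u,h)=0\quad\text{at every point of }\mathcal U\text{ where }g=0.\tag{5}$$
This is immediate if $d=0$. Otherwise, the Jacobian of $g$ with respect to $y$ has entries $-\operatorname{tr}(T^{-1}B_iT^{-1}B_j)$ and is negative definite. Keeping $c$ fixed, we can thus move $y$ so that $g=\tau\gamma$, for any $\gamma\in\mathbb R^d$ and small $\tau$. Divide (4) by $\tau^b$ and let $\tau\to0$. We obtain $\sum_{|\beta|=b}\Psi_\beta(a,u,h)\gamma^\beta=0$ for all $\gamma$, which proves (5).

Let $\Psi^\circ\neq0$ be the homogeneous part of $\Psi$ of highest degree in $h$, and let $\theta$ be this degree.

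*Step 4: passage to a face.* Take $F\in\mathcal F$, $\xi\in F$ and $c_0=(a_0,\sigma_Fa_0)\in P^*\cap F^\perp$. For $\mu>0$, minimize
$$\tfrac12\|c-c_0+\xi\|^2-\mu\log f(c,y)\quad\text{over }\mathcal U.$$
The identity $T(c,y)\bullet X^\circ=c^T\Lambda^*(X^\circ)$ bounds $\|T(c,y)\|$, and hence $\|y\|$, by a constant multiple of $\|c\|$ on $\mathcal U$. So a minimizer $(c_\mu,y_\mu)$ exists. At this point,
$$g_i=B_i\bullet T^{-1}=0,\qquad \xi_\mu:=\Lambda^*(\mu T^{-1})=c_\mu-c_0+\xi.$$
Thus $\xi_\mu\in C\subset P$, $c_\mu\in C^*$ and $c_\mu^T\xi_\mu=\mu\,T\bullet T^{-1}=\mu N$. Since $\xi\in C$ and $c_0^T\xi=0$,
$$\|c_\mu-c_0\|^2=(c_\mu-c_0)^T(\xi_\mu-\xi)=\mu N-c_\mu^T\xi-c_0^T\xi_\mu\le\mu N.$$
Consequently $c_\mu\to c_0$ and $\xi_\mu\to\xi$ as $\mu\to0$.

The $s$-component of $\xi_\mu$ is $\mu h(c_\mu,y_\mu)$. Multiplying (5) by $\mu^\theta$ and passing to the limit gives
$$\Psi^\circ\big(a_0,\,u(\sigma_Fa_0),\,\xi_s\big)=0,$$
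where $\xi_s$ is the $s$-component of $\xi$. By Step 2, this holds on a set of pairs $(a_0,\xi_s)$ with nonempty interior. Hence $\Psi^\circ(a,u(\sigma_Fa),h)$ vanishes identically.

As a polynomial in $u$ over $\mathbb R(a,h)$, $\Psi^\circ$ has the distinct roots $u(\sigma_Fa)$ $(F\in\mathcal F)$. Its degree is at most $N^\ell$, so $|\mathcal F|\le N^{k+d}$. □

**Corollary 4.1.** *Let $C$ have an $(N,d)$-lift with $N\ge2$. Suppose that a linear image of $C$ lies in a product of $k$ pointed polyhedral cones and contains at least $\kappa$ extreme rays of each factor, embedded with zeros in the other factors. Then*
$$d\ge k\Big(\frac{\log\kappa}{\log N}-1\Big).$$

*Proof.* A choice of one ray from each factor generates a $k$-dimensional face of the product, and this face lies in the image. By Lemma 4.1 and Theorem 4.1, $\kappa^k\le N^{k+d}$. □

**Remark 4.1.** The logarithm in Corollary 4.1 is necessary. The cone over $[0,1]^{bs}$ has $2^{bs}$ extreme rays. Split the coordinates into $s$ groups of size $b$, use nonnegative weights on the $2^b$ vertices of each group, and equate the $s$ total weights. This is an $(s2^b,s-1)$-lift.

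## 5 The order of nondegenerate formulations

Let $N_{\rm Z}(v)$, $N_{\rm C}(v)$ and $N_{\rm DNN}(v)$ be the least orders of formulations of the respective levels that are nondegenerate at $v$.

### 5.1 The DNN relaxation

The proof below uses the quasi-integrality of the linear relaxation of the Boolean quadric polytope, a property due to Padberg [13]. We verify the part that is needed.

**Theorem 5.1.** *A formulation of level DNN and order $N$ that is regular at $v$, with degeneracy $d$, satisfies*
$$(N-1)^{d+1}\ge|V|-1.$$
*Moreover, $N_{\rm DNN}(v)=|V|$.*

*Proof.* By Lemma 3.1, the local cone lies in the pointed polyhedral cone
$$P=\{W\in\mathbb S^n:0\le W_{ij}\le W_{ii}\ \ (1\le i,j\le n)\}.$$
Let $w$ be a nonzero 0-1 vector. The inequalities that are tight at $ww^T$ force $W_{ij}=0$ when $w_iw_j=0$, and $W_{ii}=W_{ij}=W_{jj}$ when $w_iw_j=1$. So $ww^T$ spans an extreme ray of $P$. The local cone contains $|V|-1$ such rays, and Theorem 4.1 with $k=1$ gives the inequality. For $d=0$ it reads $N\ge|V|$.

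Conversely, take nonnegative variables $\lambda_x$ $(x\in V)$ with sum one, and let $\pi(\lambda)=\sum_x\lambda_xZ(x)$. This formulation has level DNN and order $|V|$. It is nondegenerate at every feasible point. □

The proof remains valid if $V$ is replaced by any subset containing $v$ and another point. Hence additional constraints may be imposed together with (G).

### 5.2 The SDP relaxations

Order $V$ by $x\preceq y$ if $w(x)\le w(y)$, and let $M(v)$ be the number of maximal elements. For a maximal $y$, form the graph on the support of $w(y)$ with an edge $\{j_p(v),j_p(y)\}$ for each $p$ with $j_p(v)\ne j_p(y)$. Denote its components by $K_1,\dots,K_{c(y)}$. The graph has no isolated vertices, so $c(y)\le m$.

**Lemma 5.1.**

(i) *If $y$ and $y'$ are distinct maximal elements, then $j_p(v)$, $j_p(y)$ and $j_p(y')$ are pairwise distinct for some $p$.*

(ii) *The solutions $x\preceq y$ are the points $v+\sum_i\lambda_iDe_{K_i}$ with $\lambda\in\{0,1\}^{c(y)}$.*

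*Proof.* (i) On $J_p$, the vector $w(y)$ is either zero or the indicator of $\{j_p(v),j_p(y)\}$, and similarly for $w(y')$. If no $p$ has the stated property, their entrywise maximum $w$ agrees with one of them on each $J_p$. Then $a_p^Tw=0$ for all $p$. Thus $v+Dw\in V$ is a common upper bound of $y$ and $y'$, a contradiction.

(ii) For a 0-1 vector $w\le w(y)$, the equations $a_p^Tw=0$ say exactly that $w$ is constant on every edge. □

**Theorem 5.2.** *For every $v\in V$,*
$$M(v)+1\le N_{\rm Z}(v)\le N_{\rm C}(v)\le(m+1)M(v).$$
*The lower bound on the order holds for every formulation that is regular at $v$ and has $d=0$.*

*Proof.* If $d=0$, the local cone is $C=\Lambda^*(\mathbb S^{N-1}_+)\subset\mathbb S^n_+$. For a maximal $y$, the matrix $w(y)w(y)^T\in C$ spans an extreme ray of $\mathbb S^n_+$. Decomposing a preimage into rank-one terms and rescaling, we find $\xi_y\in\mathbb R^{N-1}$ with $\Lambda^*(\xi_y\xi_y^T)=w(y)w(y)^T$.

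Let $y\ne y'$ be maximal. Write $w=w(y)$, $w'=w(y')$ and $H=\Lambda^*(\xi_y\xi_{y'}^T+\xi_{y'}\xi_y^T)$. Then
$$s^2ww^T+stH+t^2w'w'^T\in C\qquad(s,t\in\mathbb R).\tag{6}$$
Positive semidefiniteness gives $q^THq=0$ whenever $q^Tw=0$ or $q^Tw'=0$. The vectors $w$ and $w'$ are linearly independent, so $H=\gamma(ww'^T+w'w^T)$ for some $\gamma$.

Choose $p$ as in Lemma 5.1(i). Within $J_p$, the supports of $w$ and $w'$ meet only at $j_p(v)$, where $a_p$ equals $-1$. Applying Lemma 3.1(i) to (6) gives
$$0=a_p^T\operatorname{diag}H=-2\gamma.$$
The vectors $\xi_y$ are therefore pairwise orthogonal and nonisotropic for the bilinear form $(\xi,\eta)\mapsto\xi^T\Lambda(I)\eta$. They are linearly independent, and $M(v)\le N-1$.

The middle inequality is clear. For the upper bound, we take the convex hull of the standard SDP relaxations of the cubes in Lemma 5.1(ii), as in disjunctive programming [2]. For each maximal $y$, introduce a block $X^y\succeq O$ indexed by $0,1,\dots,c(y)$. Impose
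$$X^y_{ii}=X^y_{0i}\quad(1\le i\le c(y)),\qquad\sum_yX^y_{00}=1,$$
and set
$$\pi(X)=\sum_yU_yX^yU_y^T,\qquad U_y=\begin{pmatrix}1&0&\cdots&0\\v&De_{K_1}&\cdots&De_{K_{c(y)}}\end{pmatrix}.$$
The order is at most $(m+1)M(v)$. By Lemma 5.1(ii), the image contains every $Z(x)$ with $x\in V$.

Let $e_0,e_1,\dots$ be the unit vectors of a block. The nonzero rows of $U_y$ indexed by $J_p$ are either the single row $e_0^T$ or two rows $(e_0-e_i)^T$ and $e_i^T$. They sum to the top row of $U_y$, and $(e_0-e_i)^TX^ye_i=0$. Thus $\pi(X)$ satisfies $e_{J_p}^Tx=1$, $Ye_{J_p}=x$ and the complementarity conditions. These imply $\operatorname{diag}Y=x$, so the formulation has level C.

Finally, the blocks $X^y=e_0e_0^T/M(v)$ give a point $X$ over $Z(v)$. A matrix $S\in L^\perp$ has blocks
$$S^y=\theta e_0e_0^T+\sum_i\mu_{yi}\,(2e_ie_i^T-e_0e_i^T-e_ie_0^T).$$
The condition $SX=O$ means $S^ye_0=0$ for all $y$. This forces $\theta=0$ and $\mu_{yi}=0$. Hence $X$ is nondegenerate. □

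For example, suppose that the $J_p$ are disjoint and have at least two elements each. Then $M(v)=\prod_p(|J_p|-1)$. Two choices per constraint permit a nondegenerate SDP formulation of linear order. Three choices per constraint require order greater than $2^m$.

## 6 Applications

The upper bounds in this section use the following observation. Replace $\mathbb K$ by its smallest face containing the feasible set. The result is a formulation of the same region with a positive definite feasible solution. Neither its order nor its number of equations increases. By Theorem 3.1(i), its degeneracy is at most its number of equations.

### 6.1 The binary integer quadratic problem

With $r$ binary variables and their slacks, we have $n=2r$ and $J_p=\{p,p+r\}$. Here $M(v)=1$ and $|V|=2^r$. Theorems 5.1 and 5.2 give $N_{\rm C}(v)\le r+1$ and $N_{\rm DNN}(v)=2^r$.

**Theorem 6.1.** *Suppose that a formulation of the BIQP of level DNN and order $N$ is regular at $v$, and that $\lambda=\lceil\log N\rceil\le r$. Then*
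$$d\ge\frac1\lambda\left\lfloor\frac{(r-\lambda)^2}{4}\right\rfloor.$$
*There is a formulation of $R_{\rm DNN}$ of order $O(r^2)$, with an interior feasible solution, for which $d=O(r^2)$.*

*Proof.* Let $k=\lfloor(r-\lambda)/2\rfloor$. We may assume $k\ge1$. Map $W$ to the $k$ vectors
$$\big(W_{ii},\ (W_{ij})_{k<j\le r}\big)\qquad(1\le i\le k).$$
By Lemma 3.1(iii), this sends the local cone into a product of $k$ cones over the cube $[0,1]^{r-k}$.

The first $r$ coordinates of $w(x)$ range over all of $\{0,1\}^r$. Take $w_i=1$, let the other coordinates among the first $k$ be zero, and choose the next $r-k$ freely. This produces all $2^{r-k}$ extreme rays of the $i$th factor. Corollary 4.1 gives $d\ge k(r-k-\lambda)/\lambda$, which is the stated bound.

For the last assertion, add a nonnegative variable and an equation for each entry of $Y$ to the description of $R_{\rm C}$, and pass to the smallest face. □

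### 6.2 The quadratic assignment problem

Now $n=r^2$, the sets $J_p$ are the rows and columns of an $r\times r$ matrix, and $V$ consists of the permutation matrices. After relabeling the columns, $v$ is the identity.

A permutation is maximal in the order of Section 5.2 exactly when it has at most one fixed point. Consequently,
$$(2/e-o(1))\,r!\ \le\ N_{\rm Z}(v)\ \le\ N_{\rm C}(v)\ \le\ N_{\rm DNN}(v)=r!.$$
Even at the weakest level, nondegeneracy costs a constant fraction of complete enumeration.

Regard the positions $(i,j)$ with $i\ne j$ as the arcs of the complete digraph. On these positions, $w(x)$ indicates the arcs of the nontrivial cycles of the permutation $x$. For a digraph $H$, let $\operatorname{Circ}(H)$ be its cone of nonnegative circulations. This cone is pointed and polyhedral, and its extreme rays correspond to the directed cycles.

**Lemma 6.1.** *For $\nu\ge3$, there are $\nu-2$ arc-disjoint digraphs $H_1,\dots,H_{\nu-2}$ on a common set of $2\nu$ vertices. Each has all indegrees and outdegrees equal to two, and each has at least $2^\nu$ directed cycles.*

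*Proof.* By Walecki's theorem [4], the complete graph on $\nu$ vertices has $\lfloor(\nu-1)/2\rfloor$ edge-disjoint Hamilton cycles. Orienting each in both directions gives at least $\nu-2$ arc-disjoint directed Hamilton cycles. Replace each vertex by two copies and each arc by the four arcs between the copies. Every choice of one copy of each vertex gives a directed cycle. □

**Theorem 6.2.** *Let $r\ge12$. Suppose that a formulation of the QAP of order $N$ is regular at $v$, with degeneracy $d$.*

(i) *At level Z,*
$$d\ge\frac{\log\big((r-1)!\big)}{\log N}-1.$$

(ii) *At level C, with $\nu=\lfloor r/2\rfloor$,*
$$d\ge(\nu-2)\Big(\frac{\nu}{\log N}-1\Big).$$

(iii) *At level DNN, with $\nu=\lfloor r/4\rfloor$,*
$$d\ge\nu(2\nu-1)(\nu-2)\Big(\frac{\nu}{\log N}-1\Big).$$

*The regions $R_{\rm Z}$, $R_{\rm C}$ and $R_{\rm DNN}$ have formulations of polynomial order, with interior feasible solutions, for which $d$ is at most $2r-1$, $r^3$ and $r^4$, respectively.*

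*Proof.* Let $C$ be the local cone.

(i) For $W\in C$, Lemma 3.1(i) shows that the sum of $\operatorname{diag}W$ over the arcs leaving a vertex $i$ equals its entry at position $(i,i)$. The same holds for the arcs entering $i$. So the arc part of $\operatorname{diag}W$ is a nonnegative circulation. The image of $C$ contains all $(r-1)!$ directed Hamilton cycles. Apply Corollary 4.1 with $k=1$.

For (ii) and (iii), place the digraphs of Lemma 6.1 on the first $2\nu$ vertices. For a vertex $z$ of $H_l$, let $q_{lz}\in\mathbb R^n$ have entries $1$ on the two arcs of $H_l$ entering $z$, entries $-1$ on the two leaving $z$, and zeros elsewhere. Since $C\subset\mathbb S^n_+$,
$$C'=\{W\in C:Wq_{lz}=0\text{ for all }l,z\}=\Big\{W\in C:\Big(\sum_{l,z}q_{lz}q_{lz}^T\Big)\bullet W=0\Big\}.$$
By Lemma 4.1, $C'$ has an $(N,d)$-lift. It contains $w(x)w(x)^T$ whenever $x$ acts on the first $2\nu$ vertices as a single directed cycle of one $H_l$, fixing the rest of these vertices.

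(ii) Write $q_{lz}=q^+-q^-$, where $q^+$ and $q^-$ indicate the entering and the leaving arcs. For $W\in C'$,
$$(q^+)^TWq^+-(q^-)^TWq^-=(q^++q^-)^TWq_{lz}=0.$$
The two entering arcs lie in one column of the assignment matrix, and the two leaving arcs lie in one row. By Lemma 3.1(ii), the cross terms vanish. Thus $\operatorname{diag}W$, restricted to $H_l$, belongs to $\operatorname{Circ}(H_l)$.

We obtain a linear map from $C'$ into $\prod_l\operatorname{Circ}(H_l)$. Its image contains every directed cycle of every factor. Corollary 4.1 applies with $k=\nu-2$ and $\kappa=2^\nu$.

(iii) At least $2\nu$ vertices remain unused. Choose a set $\mathcal A$ of $\nu(2\nu-1)$ arcs $(i,j)$ among them, with $i<j$. For $W\in C'$ and $a\in\mathcal A$, restrict row $a$ of $W$ to the arcs of $H_l$. This vector is nonnegative by Lemma 3.1(iii). It is a circulation because $Wq_{lz}=0$ for every $z$. We obtain a linear map
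$$C'\longrightarrow\prod_{a\in\mathcal A}\ \prod_{l=1}^{\nu-2}\operatorname{Circ}(H_l).$$

Let $x$ consist of the transposition of the ends of $a$ together with a directed cycle of $H_l$. Then $w(x)w(x)^T\in C'$. Its image is that cycle in the factor $(a,l)$ and zero in every other factor. Corollary 4.1 applies with $k=\nu(2\nu-1)(\nu-2)$ and $\kappa=2^\nu$.

It remains to prove the upper bounds. By [8, Lemmas 3.1 and 3.2 and Section 4.1], $R_{\rm C}$ is described within $\mathbb S^{1+n}_+$ by the normalization, one aggregated equation for the assignment constraints, and $r^2(r-1)$ complementarity equations. This is at most $r^3$ equations. Nonnegativity adds $r^2(r^2+1)/2$ variables and equations, for a total of at most $r^4$ equations. Pass to the smallest face in both cases.

For $R_{\rm Z}$, write the assignment equations as $Ax=\mathbf 1$. The smallest face consists of the positive semidefinite matrices with range in $\{(x_0,x):Ax=x_0\mathbf 1\}$. On this face, only the normalization and $\operatorname{diag}Y=x$ need to be imposed. A matrix $S\in L^\perp$ then represents a quadratic function
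$$\theta+\sum_j\mu_j(x_j^2-x_j)\quad\text{on }\{x:Ax=\mathbf 1\}.$$
The condition $SX_0=O$ at the point $X_0$ over $Z(v)$ says that this function vanishes to first order at $v$. Hence $\theta=0$, and $D\mu$ lies in the row space of $A$. Therefore $d\le\delta(X_0)\le\operatorname{rank}A=2r-1$. □

## 7 Concluding remarks

The degeneracy of the DNN relaxation at 0-1 solutions cannot be removed by any semidefinite formulation smaller than complete enumeration. For the BIQP and the QAP, regular formulations of polynomial size cannot reduce the usual $O(n^2)$ bound by more than a logarithmic factor. This remains true if the relaxation is strengthened in any way. Local convergence analyses intended to cover all instances on which these relaxations are exact must therefore allow large dual optimal sets. Our results are not lower bounds on running time, and [10] shows that degeneracy can coexist with local linear convergence.

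Two gaps remain. We do not know whether the factor $\log N$ can be removed at level DNN. For formulations of the QAP of level C and polynomial order, the bounds $\Omega(r^2/\log r)$ and $O(r^3)$ do not match. We have also not addressed degeneracy at fractional optimal solutions.

## References

[1] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton. Complementarity and nondegeneracy in semidefinite programming. *Math. Program.*, 77:111–128, 1997.

[2] E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Appl. Math.*, 89:3–44, 1998.

[3] A. Bhardwaj. Rank-sensitive vertex bounds for semidefinite lifts. arXiv:2610.04498, 2026.

[4] B. Alspach. The wonderful Walecki construction. *Bull. Inst. Combin. Appl.*, 52:7–20, 2008.

[5] H. Fawzi and M. Safey El Din. A lower bound on the positive semidefinite rank of convex bodies. *SIAM J. Appl. Algebra Geom.*, 2:126–139, 2018.

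[6] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38:248–264, 2013.

[7] H. Hu. Sharp singularity-degree bounds for equality-generated SDP-RLT relaxations of binary programs. arXiv:2608.29945, 2026.

[8] N. Ito, S. Kim, M. Kojima, A. Takeda, and K.-C. Toh. Equivalences and differences in conic relaxations of combinatorial quadratic optimization problems. Research Report B-486, Tokyo Institute of Technology, 2017.

[9] V. Kaibel and M. Walter. Simple extensions of polytopes. *Math. Program.*, 154:381–406, 2015.

[10] S. Kang. Benign degeneracy for first-order methods in exact Boolean moment-SOS relaxations. arXiv:2610.20270, 2026.

[11] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proc. 47th ACM Symposium on Theory of Computing*, pages 567–576, 2015.

[12] J. Nie, K. Ranestad, and B. Sturmfels. The algebraic degree of semidefinite programming. *Math. Program.*, 122:379–405, 2010.

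[13] M. Padberg. The Boolean quadric polytope: Some characteristics, facets and relatives. *Math. Program.*, 45:139–172, 1989.
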